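# Geometrically Convergent Asynchronous Rate Control for Multirate Multicast Sessions without Pseudo-Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**— Kar, Sarkar and Tassiulas gave two distributed algorithms that maximize the total receiver utility of multirate multicast sessions. Their convergence theorems assume synchronous updates, need vanishing step-sizes or nested loops, and give no rate. They asked whether convergence can be proved under asynchrony, and whether the signalling of auxiliary "pseudo-rates" can be avoided. We give a modified price algorithm that achieves both, in the same fluid model, for every feasible problem with smooth, strongly concave utilities. Each link uses only its total load. With bounded delays and update intervals, and constant step-sizes below an explicit threshold, the rates converge geometrically to the exact optimum. We then give a local step-size rule that retains geometric convergence with no knowledge of the delays, the network size or the curvature of the utilities. This version converges even if delays and update intervals grow as $o(t^{1/9})$. The constants in the geometric bounds depend on the instance.

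## I. INTRODUCTION

In a multirate multicast session, each receiver subscribes to a rate of its own, and a link carries the largest rate requested below it. A natural goal of rate control is to maximize the sum of the receivers' utilities. For unicast sessions, the algorithm of Low and Lapsley [2] does this with one price per link, adjusted according to the link's load. With multicast, the price of a link must also be divided among the receivers that share it.

Kar, Sarkar and Tassiulas [1] handle the division by giving each branch of a multicast tree an auxiliary variable, its pseudo-rate. Their subgradient algorithm reaches the optimum with step-sizes tending to zero (Theorem 2 of [1]). Their proximal algorithm uses constant step-sizes, but runs an inner iteration to its limit in each outer step (Theorems 3 and 4). These results are synchronous and give no rate. The paper closes by asking for an asynchronous convergence proof, and for a modification that need not convey pseudo-rates to the links.

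Later multicast algorithms avoid pseudo-rates at some cost. The primal subgradient method of [3] again needs vanishing step-sizes for exact convergence. Deb and Srikant [4] work with a smoothed, penalized problem. Stoenescu, Liu and Teneketzis [5] compute an optimal split of given link prices, and adjust the link prices in an outer process. Closest in spirit to our work is that of Wang, Palaniswami and Low [6], in which links are priced by their actual loads and the price is weighted towards the fastest receivers. We know of no geometric convergence theorem for these schemes.

General results do not fill the gap. Asynchronous dual ascent converges for strongly convex problems when the step-sizes suit a known delay bound [7]. That theorem gives no rate, and here it would require each group to solve its whole tree subproblem at every update. ADMM-type methods can converge geometrically [8], but applied to the formulation of [1] they retain the pseudo-rates. Geometric rates for asynchronous gradient-type methods [9], [10] require suitably small step-sizes and (delayed) gradients of a smooth function, whereas the dual function in [1] is nonsmooth. The delay-adaptive step-sizes of [11] use measured delays and a known smoothness constant.

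In our algorithm, the links run the unicast rule of [2] unchanged. A junction node passes every price increase to its fastest child, and gradually shifts existing price from slower children to that child. We prove two results.

- With constant step-sizes below an explicit threshold, the rates and prices converge geometrically under bounded asynchrony (Theorem 1). There is no inner loop, smoothing or averaging. The synchronous threshold is sharp, and the asynchronous one is sharp up to a factor proportional to the tree depth.
- With a local halving rule, no condition on the step-sizes is needed (Theorem 2). One fixed algorithm converges geometrically on every feasible instance with smooth, strongly concave utilities, for every bound on the asynchrony. To our knowledge this is new even for unicast.

Several ingredients are borrowed. Shifting mass towards the best neighbor goes back to Gallager's routing algorithm [12]. The delay model is a form of partial asynchronism [13]. Deriving geometric rates from Hoffman's bound [14] follows [9] and [15]. Changing a gain when a decay test fails is a device from switching adaptive control [16].

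Section II states the problem and Section III the price updates. Sections IV and V give the two algorithms, Section VI discusses implementation, and Section VII concludes. The proofs are in the appendices.

## II. PROBLEM STATEMENT

### A. The Optimization Problem

Let $L$ be a finite nonempty set of links with capacities $c_l$. The finite set $R$ of receivers is partitioned into a collection $\mathcal M$ of groups, each served by its source over a fixed tree. Let $S_l\neq\emptyset$ be the set of receivers using link $l$. Receiver $r$ has a rate $x_r\in X_r=[b_r,B_r]$, where $0\le b_r\le B_r<\infty$, and a utility $U_r(x_r)$. With $X=\prod_r X_r$, the problem is

$$\mathbf P:\quad \max_{x\in X}\ U(x)=\sum_r U_r(x_r)\quad\text{subject to}\quad y_l(x):=\sum_{R'\in\mathcal M}\ \max_{r\in S_l\cap R'}x_r\le c_l\quad\forall l\in L .$$

An empty maximum is zero.

*Assumption 1 (Feasibility):* $\mathbf P$ has a feasible point.

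*Assumption 2 (Strong Concavity):* Each $U_r$ is twice continuously differentiable, with $-U_r''\ge\gamma>0$ on $X_r$.

Both follow from the assumptions of [1], which also require an interior point and increasing utilities. Let $x^*$ be the unique optimum, and let $U^*=U(x^*)$.

### B. Terminology

As in [1], a *junction* is a node at which a tree forks. A *branch* is the path from a source or junction to the next junction or receiver. Receivers are leaves, and the nodes and branches of different groups are regarded as distinct. We identify a branch with the node at its lower end.

For a branch $k$, let $L_k$ be its set of links and $R_k$ the set of receivers at or below it. A *root* branch starts at a source. Any other branch $k$ has a parent junction $\pi(k)$. The children of junction $j$ form the set $\mathrm{ch}(j)$. Let $K_l$ be the set of branches containing link $l$, and let $h$ be the largest number of branches on a source–receiver path. The actual rate of branch $k$ is $z_k(x)=\max_{r\in R_k}x_r$, so that $y_l=\sum_{k\in K_l}z_k$.

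Links and junctions are called *agents*. An unmarked norm is Euclidean.

## III. SOLUTION APPROACH

### A. The Prices

Link $l$ owns a price $p_l\ge0$. Junction $j$ owns a *share* $q_k\ge0$ for each child $k$. For root branches, $q_k\equiv0$. We write $\lambda=(\lambda_\nu)=(p,q)$, where $\nu$ ranges over links and non-root branches.

Node $k$ holds a number $P_k\ge0$, its latest reading of $q_k+\sum_{l\in L_k}p_l$. At all times $t\ge 0$, junctions and receivers maintain

$$P_j=\sum_{k\in \mathrm{ch}(j)}q_k,\qquad x_r=\xi_r(P_r):=\arg\max_{x\in X_r}\{U_r(x)-P_rx\}.\tag{1}$$

By Assumption 2, $\xi_r$ is Lipschitz with constant $1/\gamma$. Each price has an associated *slack*:

$$\delta_l(x)=c_l-y_l(x),\qquad \delta_k(x)=z_{\pi(k)}(x)-z_k(x)\ge0 .$$

### B. Price Updates

An update uses a step-size $\alpha>0$ and defines a number $m\ge0$, called its *move*.

**Link $l$.** The link measures its load $\hat y_l$, puts $\hat\delta_l=c_l-\hat y_l$, and sets

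$$p_l\leftarrow\max\{0,\ p_l-\alpha\hat\delta_l\}.\tag{2}$$

The move is the absolute change in $p_l$.

**Junction $j$.** The junction has a new reading $P'\ge0$, and the rates $\hat z_k$ last requested by its children. With $k,k'$ ranging over $\mathrm{ch}(j)$, it computes

$$\hat\delta_k=\max_{k'}\hat z_{k'}-\hat z_k,\qquad Q_k=\sum_{k':\,\hat\delta_{k'}\ge\hat\delta_k}q_{k'},\qquad m=\max_k\min\{\alpha\hat\delta_k,\ Q_k\}.\tag{3}$$

It then takes two steps, breaking ties arbitrarily.

1. Withdraw a total of $W=\max\{m,\ P_j-P'\}$ from the shares, in order of decreasing $\hat\delta_k$, emptying each share before touching the next.
2. Add $W+P'-P_j$ to the share of one child with $\hat\delta_k=0$, and set $P_j\leftarrow P'$.

Since $P_j-P'\le W\le P_j$, the shares remain nonnegative and (1) is preserved.

### C. Interpretation of the Updates

Consider the Lagrangian of [1], with actual rates in place of pseudo-rates:

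$$\mathcal L(x;\lambda)=U(x)+\sum_\nu\lambda_\nu\delta_\nu(x).$$

With accurate measurements, both updates lower $\mathcal L$ at fixed $x$. In particular, whatever price arrives at a junction, the only share that can grow has zero slack. This is why the junctions need not work on a faster time scale than the links.

Let $e_k=q_k+\sum_{l\in L_k}p_l-P_k$ be the price change that has not yet reached node $k$. Collecting terms and using the first equation of (1) gives, for every $x\in X$,

$$\mathcal L(x;\lambda)=\sum_r\bigl(U_r(x_r)-P_rx_r\bigr)+\sum_lc_lp_l-\sum_ke_kz_k(x).\tag{4}$$

Let $\Pi_r=\{P\in\mathbb R:\xi_r(P)=x_r^*\}$, which is a point, a closed half-line or $\mathbb R$. The *optimal price vectors* form the polyhedron $\mathcal D^*$ of all $\lambda\ge0$ such that, for all junctions $j$ and receivers $r$,

$$q_j+\sum_{l\in L_j}p_l=\sum_{k\in\mathrm{ch}(j)}q_k,\qquad q_r+\sum_{l\in L_r}p_l\in\Pi_r,\qquad \sum_\nu\lambda_\nu\delta_\nu(x^*)=0.\tag{5}$$

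This set is nonempty. To see this, maximize $\sum_rU_r(z_r)$ over $z_r\in X_r$ and free junction variables $z_j$, subject to $\sum_{k\in K_l}z_k\le c_l$ and $z_k\le z_{\pi(k)}$. The point $z(x^*)$ is optimal. The constraints are linear, so Kuhn–Tucker multipliers exist, and the Kuhn–Tucker conditions are (5). Applying (4) with all $e_k=0$ gives

$$\mathcal L(x;\lambda^*)\le\mathcal L(x^*;\lambda^*)=U^*\qquad\forall x\in X,\ \lambda^*\in\mathcal D^*.\tag{6}$$

### D. Asynchronous Operation

Slot $t=0,1,\dots$ leads from time $t$ to time $t+1$. In each slot, some agents make one update and the others keep their variables. For an integer $\tau\ge1$, an execution is *$\tau$-regular* if the following hold.

**(A1)** Every agent updates at least once in any $\tau$ consecutive slots.

**(A2)** There are integers $d_k\ge0$, with sum at most $\tau$ along every source–receiver path, such that for $t\ge0$

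$$P_k(t)=q_k(\sigma_k(t))+\sum_{l\in L_k}p_l(\sigma_{kl}(t)).$$

The times $\sigma_k(t)$ and $\sigma_{kl}(t)$ lie in $[t-d_k,t]$ and are nondecreasing in $t$.

**(A3)** Every rate estimate $\hat z_k$ used in slot $t$ satisfies

$$\max_{r\in R_k}\ \min_{t-\tau\le s\le t}x_r(s)\ \le\ \hat z_k\ \le\ \max_{r\in R_k}\ \max_{t-\tau\le s\le t}x_r(s).$$

A measured load $\hat y_l$ is a sum of such estimates over $k\in K_l$. Different agents may have different estimates.

The values at times $t\le0$ form the initial state. They need not have been produced by the algorithm. We require only that the prices be bounded and nonnegative, that the rates lie in $X$, and that (1) and (A2) hold at time 0.

An execution is *synchronous* if all agents update in every slot, all $d_k=0$, and $\hat z_k=z_k(x(t))$. A slot is then one sweep up and down the trees. Such an execution is 1-regular.

## IV. CONSTANT STEP-SIZE ALGORITHM

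Let agent $i$ always use the step-size $a_i>0$. Define

$$\Lambda=\max_{r\in R}\Bigl(\ \sum_{\text{links } l\text{ on the path to }r}|K_l|\,a_l\ +\ 4\sum_{\text{junctions } j\text{ on the path to }r}a_j\Bigr).$$

This quantity involves neither the number of receivers behind a link nor the number of children of a junction.

**Theorem 1:** *Let Assumptions 1 and 2 hold. Suppose that either*

*(i) the execution is synchronous and $\Lambda<2\gamma$, or*

*(ii) the execution is $\tau$-regular and $\Lambda<\gamma/(36h\tau)$.*

*Then, from every initial state, there are $\lambda^\infty\in\mathcal D^*$ and $C,\mu>0$ such that*

$$\|x(t)-x^*\|+\|\lambda(t)-\lambda^\infty\|\le Ce^{-\mu t}\qquad\forall t\ge0 .$$

The proof is in Appendix III. In particular, the excess traffic $\sum_t\max\{0,y_l(x(t))-c_l\}$ and the utility error $\sum_t|U(x(t))-U^*|$ are finite over the infinite horizon.

Conditions of this kind are necessary. Take $K$ unicast sessions on a common path of $H$ identical links, with step-size $a$, so that $\Lambda=KHa$. Give them a common increasing quadratic utility with $U_r''=-\gamma$, and let the optimal rates be interior to $X_r$. Let the links observe loads that are $d$ slots old. Near an equilibrium with equal positive link prices, the deviation $\phi$ of the path price obeys

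$$\phi(t+1)=\phi(t)-(\Lambda/\gamma)\,\phi(t-d).$$

When $\Lambda=2\gamma\sin\frac{\pi}{4d+2}$, this classical recurrence has the nonconvergent solution $\phi(t)=\epsilon\cos\frac{\pi t}{2d+1}$. Taking $d=0$ shows that the constant in (i) cannot be raised. Taking $d=\tau$ shows that no condition of the form $\Lambda<\Lambda_0$ suffices if $\Lambda_0\ge\pi\gamma/(2\tau+1)$. Thus (ii) is within a factor $O(h)$ of the best possible.

The exponent $\mu$ depends on a Hoffman constant of (5), and may be small. The next bound is free of that constant.

**Proposition 1:** *In case (i), suppose also that some $\hat x\in X$ satisfies $y_l(\hat x)\le c_l-\zeta$ for all $l$, where $\zeta>0$. Put $K=\max_l|K_l|$, $\eta=1-\Lambda/(2\gamma)$, $f_0=\mathcal L(x(0);\lambda(0))-U^*$ and $\bar p=(f_0+U^*-U(\hat x))/\zeta$. Then for $t\ge1$,*

$$\frac\gamma2\|x(t)-x^*\|^2\le\frac1{\eta t}\Bigl(\frac{4hK\bar p^2}{\min_ia_i}+\frac{2f_0}\eta\Bigr).$$

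## V. SELF-TUNING ALGORITHM

Theorem 1 requires bounds on $\gamma$ and $\tau$, which a network may not have. We now remove this requirement.

Agent $i$ fixes any $a_i>0$, for instance $a_i=1$. It keeps a *level* $N_i$, initially 1, and counts its own updates. At its $u$th update it does the following.

*Step 1:* Compute the move $m$ that the step-size $a_i/N_i$ would give.

*Step 2:* If $m>\exp(-u/N_i^2)$, double $N_i$ and return to Step 1. Otherwise, carry out the update with step-size $a_i/N_i$.

The loop involves no communication. It terminates because, as $N_i$ grows, the move tends to 0 and the threshold tends to 1.

We call an execution *$\tau$-regular up to time $t$* if (A1) and (A3) hold within slots $0,\dots,t-1$, and (A2) holds at times $0,\dots,t$.

**Theorem 2:** *Let Assumptions 1 and 2 hold, and let the agents use the self-tuning rule. There are $C,\mu>0$, depending only on the network, the utilities, $(a_i)$ and a bound on the initial prices, such that for every $\tau\ge1$:*

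*(a) If the execution is $\tau$-regular up to time $t$, then $\|x(t)-x^*\|\le C\exp(-\mu t/\tau^9)$.*

*(b) If the whole execution is $\tau$-regular, then each agent halves its step-size at most $5\log_2\tau+C$ times, and $\lambda(t)$ converges geometrically to a point of $\mathcal D^*$.*

The proof is in Appendix III. We have not optimized the exponent 9. Since the constants do not depend on $\tau$, part (a) also covers unbounded delays.

**Corollary 1:** *In the setting of Theorem 2, suppose that for each $t$ the execution is $\tau(t)$-regular up to time $t$, where $\tau(t)=o(t^{1/9})$. Then $x(t)\to x^*$.*

## VI. DISTRIBUTED IMPLEMENTATION

We use the forward and backward control packets (FCPs and BCPs) of [1], with the pseudo-rate field deleted. A BCP now carries only the requested rate, which the parent needs anyway in order to forward data. Packets overtaken by newer ones are discarded.

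**Link's algorithm:** From time to time, measure the total load and apply (2). Add $p_l$ to the price field of each passing FCP. BCPs are not read.

**Source's algorithm:** From time to time, send each child an FCP with price 0.

**Receiver's algorithm:** On receiving an FCP with price $P$, set $x_r=\xi_r(P)$. Report $x_r$ to the parent in BCPs.

**Junction node's algorithm:** On receiving an FCP, perform the junction update and send each child $k$ an FCP with price $q_k$. Record the children's requests, and report their maximum to the parent in BCPs.

A link stores one price and no per-session state. A junction stores two numbers per child. Self-tuning adds two integers per agent. Utilities are known only to the receivers.

With bounded latencies and sending intervals, (A1) and (A2) hold for some $\tau$. For (A3), note that a request for branch $k$ is a maximum of recent rates of the receivers in $R_k$. The traffic on the branch is the minimum of such a request and the requests for the branches above it. The latter are maxima over supersets of $R_k$, so both inequalities in (A3) hold. They are also preserved by averaging over a bounded measurement window. As in [1] and [2], this is a fluid model: distortion of the offered load by upstream queues or data losses is not represented.

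Control packets may be lost. Suppose that sources send FCPs, and nodes send BCPs, in every slot, that latencies are fixed, and that each control packet is lost independently with a fixed probability less than one. By the Borel–Cantelli lemma, the longest gap between deliveries before time $t$ is almost surely $O(\log t)$. Corollary 1 then gives almost sure convergence of the self-tuning algorithm.

## VII. CONCLUDING REMARKS AND FUTURE WORK

For smooth, strongly concave utilities, exact geometric convergence needs neither pseudo-rates nor synchronization, and with self-tuning it needs no prior knowledge of the network. These results concern the modified updates of Section III. We make no claim about asynchronous runs of the two original algorithms of [1].

It remains open whether the factor $h$ in Theorem 1(ii) is necessary, and what the best dependence on $\tau$ is without prior knowledge. Our self-tuned step-sizes never increase, so a network with continual arrivals and departures would need a rule for restoring them. Utilities that are merely concave are not covered.

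## APPENDIX I: THE DESCENT INEQUALITY

Throughout the appendices the execution is $\tau$-regular, and agent $i$ uses the step-size $a_i/N_i(t)$ in slot $t$, with $N_i(t)\ge1$. In Section IV, all levels equal 1. The letters $C$ and $\mu$ denote positive constants that may change from line to line. They depend only on the network, the utilities, $(a_i)$ and the bound on the initial prices. They do not depend on $\tau$ or on the levels.

Write $\Delta F(t)=F(t+1)-F(t)$ and $\mathrm{Var}(F;I)=\sum_{t\in I}|\Delta F(t)|$. Let $m_i(t)$ be the move of agent $i$ in slot $t$, and define its *gain* by

$$G_i(t)=-\sum_{\nu\text{ owned by }i}\hat\delta_\nu(t)\,\Delta\lambda_\nu(t).$$

Both are zero if the agent does not update.

**Lemma 1:** *An update with step-size $\alpha$, move $m$ and gain $G$ has the following properties.*

*(a) $G\ge m^2/\alpha$.*

*(b) If $\lambda_\nu$ is a price of the agent before the update and $\lambda'\ge0$, then $(\lambda_\nu-\lambda')\hat\delta_\nu\le G+|\lambda_\nu-\lambda'|\sqrt{G/\alpha}$.*

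*(c) At a junction, $\sum_{k\in\mathrm{ch}(j)}|\Delta q_k|\le|\Delta P_j|+2m$.*

*(d) As a function of the step-size, $m(\alpha)\le C\alpha$ and $m(2\alpha)\le2m(\alpha)$.*

*Proof:* At a link, $-\Delta p_l=\min\{\alpha\hat\delta_l,p_l\}$. This has the sign of $\hat\delta_l$ and absolute value at most $\alpha|\hat\delta_l|$, which gives (a).

At a junction, the deposit contributes nothing to $G$, and each withdrawal contributes a nonnegative amount. For every child $k$, the first $\min\{\alpha\hat\delta_k,Q_k\}\le W$ units withdrawn come from children with estimated slack at least $\hat\delta_k$. Hence $G\ge\hat\delta_k\min\{\alpha\hat\delta_k,Q_k\}$. Taking the maximizing $k$ in (3) gives (a).

Since $Q_k\ge q_k$, in both cases $G\ge\hat\delta_\nu\min\{\alpha\hat\delta_\nu,\lambda_\nu\}$. If $\lambda_\nu\le\alpha\hat\delta_\nu$, then $\hat\delta_\nu\ge0$ and $(\lambda_\nu-\lambda')\hat\delta_\nu\le\lambda_\nu\hat\delta_\nu\le G$. Otherwise $|\hat\delta_\nu|\le\sqrt{G/\alpha}$. This proves (b).

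The sum in (c) is at most $2W+\Delta P_j$, where $W=\max\{m,-\Delta P_j\}$, which gives (c). Part (d) follows from the formulas for $m$, since the estimated slacks are bounded by (A3). ∎

Divide the slots into blocks $\mathcal B_n=\{n\tau,\dots,(n+1)\tau-1\}$. Put

$$g_n=\sum_{t\in\mathcal B_n}\sum_iG_i(t),\qquad s_n=\sum_{t\in\mathcal B_n}\sum_i\frac{m_i(t)^2}{a_i},\qquad \bar s_n=s_n+s_{n-1}+s_{n-2}.$$

By Lemma 1, $s_n\le g_n$ and $s_n\le C\tau$. The next lemma shows that price changes are not amplified as they travel down a tree. An *antichain* is a set of branches none of which lies below another.

**Lemma 2:** *Fix $n\ge2$, and let $M_i$ be the sum of $m_i(t)$ over $\mathcal B_{n-2}\cup\mathcal B_{n-1}\cup\mathcal B_n$. There are numbers $w_k\ge0$ with the following properties.*

*(a) Each of the following is at most $w_k$: the sum $\sum_{l\in L_k}M_l$; the variation $\mathrm{Var}(P_k;\mathcal B_{n-1}\cup\mathcal B_n)$; the value $|e_k(t)|$ for $n\tau\le t\le(n+1)\tau$; and, if $k$ is a junction, the sum $\sum_{k'\in\mathrm{ch}(k)}\mathrm{Var}(q_{k'};\mathcal B_n)$.*

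*(b) Every antichain $A$ satisfies $\sum_{k\in A}w_k^2\le3\tau\Lambda\bar s_n$.*

*Proof:* Write $j\preceq k$ if $j$ lies on the path from the source to $k$, including $j=k$. Let $I_k$ be the set of slots $t$ with

$$(n-2)\tau+\sum_{j\preceq k}d_j\le t<(n+1)\tau .$$

It contains $\mathcal B_{n-1}\cup\mathcal B_n$. Put $v_k=\mathrm{Var}(q_k;I_{\pi(k)})$, with $v_k=0$ for roots. Put $M_k=0$ for receivers, and define

$$w_k=v_k+\sum_{l\in L_k}M_l+2M_k .$$

Sampling a sequence at nondecreasing times cannot increase its variation. So (A2) gives $\mathrm{Var}(P_k;I_k)\le v_k+\sum_{l\in L_k}M_l$. It gives the same bound on $|e_k(t)|$ for the stated $t$. Lemma 1(c) now yields $\sum_{k\in\mathrm{ch}(j)}v_k\le w_j$. This proves (a).

For a non-root branch let $\theta_k=v_k/w_{\pi(k)}$, with $0/0=0$. These numbers sum to at most 1 over the children of any junction. For $j\preceq k$, let $\theta_{jk}$ be the product of the $\theta_{k'}$ over $j\prec k'\preceq k$. Unrolling the definition of $w_k$ gives

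$$w_k=\sum_{j\preceq k}\theta_{jk}\Bigl(\sum_{l\in L_j}M_l+2M_j\Bigr).$$

Apply the Cauchy–Schwarz inequality with weights $|K_l|a_l$ and $4a_j$, whose sum along the path is at most $\Lambda$:

$$w_k^2\le\Lambda\sum_{j\preceq k}\theta_{jk}^2\Bigl(\sum_{l\in L_j}\frac{M_l^2}{|K_l|a_l}+\frac{M_j^2}{a_j}\Bigr).$$

The last term is absent when $j$ is a receiver. Induction from the leaves shows that $\sum_{k\in A,\,k\succeq j}\theta_{jk}\le1$, so the same holds for the squares. Each link $l$ occurs in $|K_l|$ branches. Therefore $\sum_{k\in A}w_k^2\le\Lambda\sum_iM_i^2/a_i$. Each $M_i$ is a sum of $3\tau$ moves, and a second use of Cauchy–Schwarz gives (b). ∎

Put $\omega_k=\gamma^{-1}\max_{r\in R_k}w_r$. Between times $(n-1)\tau$ and $(n+1)\tau$, the rate $x_r$ varies by at most $w_r/\gamma$. Hence, by (A3),

$$|\hat z_k-z_k(x(n\tau))|\le\omega_k,\qquad |z_k(x(t))-z_k(x(n\tau))|\le\omega_k,\tag{7}$$

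for every estimate $\hat z_k$ used in $\mathcal B_n$ and every $t\in[n\tau,(n+1)\tau]$.

Define $f_n=\mathcal L(x(n\tau);\lambda(n\tau))-U^*$ and $\kappa=12h\tau\Lambda/\gamma$.

**Lemma 3:** *For $n\ge2$, $f_{n+1}\le f_n-g_n+\kappa\bar s_n$. In a synchronous execution, $f_{n+1}\le f_n-g_n+\frac{\Lambda}{2\gamma}s_n$ for all $n\ge0$.*

*Proof:* Use superscripts 0 and 1 for the times $n\tau$ and $(n+1)\tau$. Then

$$f_{n+1}-f_n=\bigl[\mathcal L(x^0;\lambda^1)-\mathcal L(x^0;\lambda^0)\bigr]+\bigl[\mathcal L(x^1;\lambda^1)-\mathcal L(x^0;\lambda^1)\bigr].$$

The first bracket is $\sum_{t\in\mathcal B_n}\sum_\nu\delta_\nu(x^0)\Delta\lambda_\nu(t)$. With estimated slacks in place of $\delta_\nu(x^0)$, it would equal $-g_n$. By (7), the estimation error is at most $\sum_{k\in K_l}\omega_k$ at link $l$, and at most $2\omega_j$ for a share owned by junction $j$. By Lemma 2(a), the first bracket is therefore at most

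$$-g_n+\sum_k\omega_kw_k+2\sum_{j\text{ junction}}\omega_jw_j .$$

For the second bracket we use (4). Since $x_r^0$ maximizes the strongly concave function $U_r(x)-P_r^0x$ on $X_r$,

$$U_r(x^1_r)-U_r(x^0_r)-P_r^1(x_r^1-x_r^0)\le-(P_r^1-P_r^0)(x_r^1-x_r^0)-\frac\gamma2(x_r^1-x_r^0)^2\le\frac{(P_r^1-P_r^0)^2}{2\gamma}.$$

This is at most $\omega_rw_r/2$. By (7), the terms containing $e_k^1$ contribute at most $\sum_k\omega_kw_k$. Altogether,

$$f_{n+1}-f_n\le-g_n+4\sum_k\omega_kw_k .$$

The branches of a given depth form an antichain $A$, and their sets $R_k$ are disjoint. So $\sum_{k\in A}\omega_k^2\le\gamma^{-2}\sum_{r\in R}w_r^2$. Lemma 2(b), applied to $A$ and to $R$, gives $\sum_{k\in A}\omega_kw_k\le3\tau\Lambda\bar s_n/\gamma$. Summing over the $h$ depths proves the first claim.

In the synchronous case the first bracket equals $-g_n$, and all $e_k$ vanish. The proof of Lemma 2 applies with $I_k=\{n\}$ and $M_i=m_i(n)$, and gives $\sum_r(\Delta P_r(n))^2\le\Lambda s_n$. The second claim follows. ∎

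## APPENDIX II: THE ERROR BOUND

We use Hoffman's bound [14]: if the polyhedron $\{\lambda:A\lambda\le b\}$ is nonempty, then the distance to it from any $\lambda$ is at most $C_A\|(A\lambda-b)^+\|$, where $C_A$ depends only on $A$.

With all variables taken at time $n\tau$, define

$$E_{n,r}=U_r(x_r)-P_rx_r-U_r(x_r^*)+P_rx_r^*,\qquad E_n=\sum_rE_{n,r}+\sum_\nu\lambda_\nu\delta_\nu(x^*).$$

Every term is nonnegative, and strong concavity gives

$$E_n\ge\frac\gamma2\|x(n\tau)-x^*\|^2.\tag{8}$$

Using (4) at $x$ and at $x^*$ gives $f_n=E_n-\sum_ke_k\bigl(z_k(x)-z_k(x^*)\bigr)$. For $n\ge2$, Lemma 2 shows that $\varepsilon:=\sum_k|e_k|\le C\sqrt{\tau\bar s_n}$. By (8), $|f_n-E_n|\le\varepsilon\sqrt{2E_n/\gamma}\le E_n/2+\varepsilon^2/\gamma$. Thus

$$\tfrac12E_n-C\tau\bar s_n\le f_n\le\tfrac32E_n+C\tau\bar s_n.\tag{9}$$

**Lemma 4:** *Let $n\ge2$. Then*

$$\mathrm{dist}(\lambda(n\tau),\mathcal D^*)\le C\bigl(\sqrt{\tau\bar s_n}+\sqrt{E_n}+E_n\bigr).\tag{10}$$

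*If no level exceeds $N$ in $\mathcal B_n$, then*

$$E_n\le C(1+E_n)(Ng_n+\tau\bar s_n).\tag{11}$$

*Proof:* Let $\Gamma$ be an upper bound on all the $-U_r''$. Suppose that $P_r\notin\Pi_r$. Then $D_r:=\mathrm{dist}(P_r,\Pi_r)=|U_r'(x_r^*)-P_r|$. Moreover, $x_r^*$ can be moved inside $X_r$, in the direction given by the sign of $U_r'(x_r^*)-P_r$, by a distance $\ell_0>0$ that depends only on the instance. Moving it by $\ell\in(0,\ell_0]$ and using the optimality of $x_r$ gives

$$E_{n,r}\ge\ell D_r-\Gamma\ell^2/2 .$$

In particular $E_{n,r}>0$. The choice $\ell=\min\{\ell_0,\sqrt{E_{n,r}}\}$ yields $D_r\le C(\sqrt{E_n}+E_n)$.

The vector $\lambda=\lambda(n\tau)$ is nonnegative. It violates the three conditions in (5) by at most $|e_j|$, $|e_r|+\mathrm{dist}(P_r,\Pi_r)$ and $E_n$, respectively. Hoffman's bound gives (10).

Now let $\lambda^*$ be the point of $\mathcal D^*$ nearest to $\lambda$, and put $\rho=\sqrt{Ng_n+\tau\bar s_n}$. By (6),

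$$f_n\le\sum_\nu(\lambda_\nu-\lambda_\nu^*)\,\delta_\nu(x(n\tau)).\tag{12}$$

For each $\nu$, consider the first update of its owner $i$ in $\mathcal B_n$, which exists by (A1). Just before that update the price still equals $\lambda_\nu$. By (7) and Lemma 2(b), the estimated slack differs from $\delta_\nu(x(n\tau))$ by at most $C\rho$. The gain is at most $g_n$, and the step-size is at least $a_i/N$. Lemma 1(b) therefore gives $f_n\le C\rho^2+C\rho\|\lambda-\lambda^*\|$. With (9) and (10),

$$E_n\le C\rho^2+C\rho\sqrt{E_n(1+E_n)}\le\tfrac12E_n+C(1+E_n)\rho^2 .$$

This proves (11). ∎

## APPENDIX III: PROOFS OF THE MAIN RESULTS

Put $V_n=f_n+\kappa(2s_{n-1}+s_{n-2})$. Lemma 3 gives

$$V_{n+1}\le V_n-g_n+3\kappa s_n\qquad(n\ge2).\tag{13}$$

For Theorem 1(i) we take $V_n=f_n$ instead. The next lemma holds for either choice. It bounds the total future gain $T_n=\sum_{n'\ge n}g_{n'}$ using a bound on *past* levels only, which is what the analysis of self-tuning needs.

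**Lemma 5:** *Suppose that, for some $\eta>0$ and numbers $\epsilon_n\ge0$,*

$$V_{n+1}\le V_n-\eta g_n+\epsilon_n,\qquad \beta_n:=\sum_{n'\ge n}\epsilon_{n'}\le C\tau^3e^{-\mu n/\tau^2}\qquad(n\ge2).\tag{14}$$

*Let $N\ge\tau$. The following hold, with constants that may also depend on $\eta$ but not on $N$.*

*(a) If $n\ge2$ and no level exceeds $N$ before block $n$, then $T_n\le C\tau^3\exp(-\mu n/(\tau^3N))$.*

*(b) If no level ever exceeds $N$, then for all $t\ge0$,*

$$\|x(t)-x^*\|^2\le C\tau^6N\exp\bigl(-\mu t/(\tau^4N)\bigr),$$

*and $\lambda(t)$ converges geometrically to a point of $\mathcal D^*$.*

*Proof:* Moves are bounded, so the link prices up to time $2\tau$ are at most $C\tau$. By (1), (A2) and induction down the trees, so are the shares. Hence $V_2\le C\tau^2$. Then (14) gives $V_n\le C\tau^3$, and (9) gives

$$E_n\le C\tau^3\qquad(n\ge2).\tag{15}$$

Also $V_n\ge f_n\ge-C\tau\bar s_n\ge-C\tau^2$. Summing (14) shows that $\sum_ng_n<\infty$. So $\bar s_n\to0$, and $\liminf V_n\ge0$. Summing (14) again gives

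$$\eta T_n\le V_n+\beta_n .\tag{16}$$

In particular, $T_2\le C\tau^3$.

Let $n\ge4$, and suppose that no level exceeds $N$ in $\mathcal B_n$. By (9), (11) and (15), and since $\tau\le N$,

$$V_n\le C\tau^3N(g_n+g_{n-1}+g_{n-2})=C\tau^3N(T_{n-2}-T_{n+1}).$$

Combine this with (16) and $T_{n+1}\le T_n$. For $\theta=1/(C_1\tau^3N)$, with $C_1$ a sufficiently large constant, we obtain

$$T_{n+1}\le(1-\theta)T_{n-2}+\theta\beta_n/\eta .$$

Enlarge $C_1$ so that $\theta\le1$ and $\theta/6$ is at most the exponent $\mu/\tau^2$ in (14). Choose $Z=C\tau^3$ with $T_2\le Z$ and $\beta_n/\eta\le Ze^{-\theta n/6}$. Then $T_n\le8Ze^{-\theta n/6}$ for every $n$ covered by (a). This is clear for $n=2,3,4$, and the induction step follows from

$$(1-\theta)e^{\theta/2}+\tfrac18\theta e^{\theta/6}\le(1-\theta/4)+\theta/4=1 .$$

This proves (a).

For (b), let $t\in\mathcal B_n$ with $n\ge4$. By (7), (8), Lemma 2(b), (11) and (15),

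$$\|x(t)-x^*\|^2\le C(E_n+\tau\bar s_n)\le C\tau^3N\,T_{n-2}.$$

Now apply (a), noting that $n-2\ge t/(3\tau)$. For $t<4\tau$ the bound holds because $X$ is bounded.

By Lemma 2, the variation of $\lambda$ over $\mathcal B_n$ is at most $C\sqrt{\tau T_{n-2}}$, which decays geometrically. So $\lambda(t)$ converges geometrically. Since $E_n$ and $\bar s_n$ tend to zero, (10) places the limit in $\mathcal D^*$. ∎

**Proof of Theorem 1:** Recall that $s_n\le g_n$. In case (i), Lemma 3 gives (14) with $\tau=1$, $\epsilon_n=0$ and $\eta=1-\Lambda/(2\gamma)$. In case (ii), we have $3\kappa<1$, and (13) gives (14) with $\epsilon_n=0$ and $\eta=1-3\kappa$. Apply Lemma 5(b) with $N=\tau$. ∎

**Proof of Theorem 2:** An execution that is $\tau$-regular up to time $t$ can be continued synchronously from that time. The result is $\tau$-regular and has the same $x(t)$. We may therefore assume that the whole execution is $\tau$-regular.

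*Step 1: Condition (14) holds with $\eta=1/2$.* If an update is made at a level of at least $6\kappa$, Lemma 1(a) gives $3\kappa m_i^2/a_i\le G_i/2$. Let $\epsilon_n$ be the sum of $3\kappa m_i^2/a_i$ over the other updates in $\mathcal B_n$. Then (13) gives the first part of (14).

If one of these other updates is its agent's $u$th, the rule ensures that $m_i\le\exp(-u/(6\kappa)^2)$. By (A1), an agent's updates in blocks $n,n+1,\dots$ have distinct indices $u>n$. Since $\kappa$ is a constant multiple of $\tau$,

$$\beta_n\le C\kappa\sum_{u>n}e^{-u/(18\kappa^2)}\le C\tau^3e^{-\mu n/\tau^2}.$$

*Step 2: The levels are bounded.* Let $N\ge2\tau$ be a power of two. Suppose that some level exceeds $N$, and consider an earliest update at which this happens. Let it be the $u$th update of agent $i$, made in block $n$ with move $m$ and final level $N'>N$.

The level $N'/2\ge N$ failed the test in this update. By Lemma 1(d),

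$$e^{-u/N^2}<2m\le C/N .\tag{17}$$

If $N$ exceeds a suitable constant, this forces $u>N^2$. Since $u\le(n+1)\tau$, it follows that $n\ge u/(2\tau)\ge2$.

No level exceeds $N$ before block $n$, so Lemma 5(a) applies. Together with (17) and $m^2\le a_ig_n\le a_iT_n$, it gives

$$e^{-2u/N^2}<C\tau^3\exp\bigl(-\mu u/(\tau^4N)\bigr),$$

that is,

$$\frac u{N^2}\Bigl(\frac{\mu N}{\tau^4}-2\Bigr)<\log(C\tau^3).$$

Because $u>N^2$, this is impossible when $N\ge C_2\tau^4\log(e\tau)$ with $C_2$ a sufficiently large constant. Hence all levels stay at or below some $N$ with $\tau\le N\le C\tau^4\log(e\tau)\le C\tau^5$. With Lemma 5(b), this proves part (b).

*Step 3: The rate.* Lemma 5(b) now gives

$$\|x(t)-x^*\|^2\le C\tau^{11}\exp\Bigl(-\frac{\mu t}{\tau^8\log(e\tau)}\Bigr).$$

The number $Y=\|x(t)-x^*\|^2/(1+\operatorname{diam}X)^2$ lies in $[0,1]$. Hence

$$Y\le Y^{1/\log(e\tau)}\le C\exp\Bigl(-\frac{\mu t}{\tau^8\log^2(e\tau)}\Bigr).$$

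Since $\log^2(e\tau)\le C\tau$, part (a) follows. ∎

**Proof of Proposition 1:** Here blocks are single slots and all $e_k$ vanish. Thus $f_t=E_t\ge0$, and Lemma 3 gives $f_{t+1}\le f_t-\eta g_t$.

By (4), $x(t)$ maximizes $\mathcal L(\cdot\,;\lambda(t))$. Therefore $f_t+U^*\ge U(\hat x)+\zeta\|p(t)\|_1$, and so $\|p(t)\|_1\le\bar p$. By (6), every $\lambda^*\in\mathcal D^*$ also has $\|p^*\|_1\le\bar p$. By (1), each $P_j$ is at most $\bar p$, and the $P_j$ at any one depth sum to at most $K\bar p$. Thus

$$\|p-p^*\|^2+\sum_{j\text{ junction}}P_j^2\le2\bar p^2+(h-1)K\bar p^2\le2hK\bar p^2 .$$

If a child $k$ of junction $j$ has $a_j\delta_k>m_j$, then $Q_k\le m_j$ by (3), so its share is withdrawn in full. Hence

$$\sum_{k\in\mathrm{ch}(j)}q_k\delta_k\le G_j+P_jm_j/a_j\le G_j+P_j\sqrt{G_j/a_j}.$$

Inequality (12) uses only (6), so it holds at every time. Drop its terms $-q_k^*\delta_k\le0$, and apply the last display at the junctions and Lemma 1(b) at the links. By Cauchy–Schwarz,

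$$f_t\le g_t+D\sqrt{g_t},\qquad D^2=2hK\bar p^2/\min_ia_i .$$

Since $g_t\le f_0/\eta$, we get $f_t^2\le Ag_t$ with $A=2D^2+2f_0/\eta$. Thus $1/f_{t+1}\ge1/f_t+\eta/A$ whenever $f_{t+1}>0$. It follows that $f_t\le A/(\eta t)$, and (8) completes the proof. ∎
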